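# One Bit Is Not Enough: The Randomness Threshold for Local Bandit Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a synchronous local index algorithm, such as Thompson Sampling, every arm draws a fresh index in every round from its own rewards and its own random bits, and the largest index is played. Gore and Kalyanakrishnan (2026) showed that $\omega(n)$ bits per round suffice for an arm pulled $n$ times. They asked for the smallest budget compatible with optimal regret, and suggested that one bit might already give logarithmic regret. We show that the threshold for asymptotic optimality is $\log_2 n$ bits. With $\log_2 n-3\log_2\log n$ bits, no algorithm comes within a constant factor of the Lai–Robbins bound, even on two-armed Bernoulli instances. With $\log_2 n+\omega(1)$ bits, an explicit algorithm attains the exact optimal constant for any number of arms and all reward distributions on $[0,1]$. We also show that, when ties are broken by a fixed priority order, no constant number of bits gives $O(\log T)$ regret on all Bernoulli instances with at most three arms.

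## 1 Introduction

Thompson Sampling attains optimal regret although no arm sees the clock or the other arms. Gore and Kalyanakrishnan (2026) proved that this is impossible if each index stays frozen between pulls. Fresh randomness therefore does work that a local algorithm cannot do otherwise. This paper determines how much of it is needed.

**The Bandit Instance.** There are $K\ge2$ arms with distinct labels in $\mathbb N$. Arm $a$ has i.i.d. rewards with law $\nu_a$ on $[0,1]$ and mean $\mu_a$, and $\mu^*=\max_a\mu_a$. The *count* $N_a(T)$ is the number of pulls of $a$ in the first $T$ rounds. The regret is $R_T=\sum_a(\mu^*-\mu_a)\,\mathbb E N_a(T)$.

**The Benchmark.** Let $\mathcal K(\nu,\mu)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean greater than $\mu$. An algorithm is *asymptotically optimal* if, on every instance and for every suboptimal arm $a$,
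$$\limsup_{T\to\infty}\frac{\mathbb E N_a(T)}{\log T}\le\frac1{\mathcal K(\nu_a,\mu^*)}.$$
No algorithm with sub-polynomial regret on all instances does better (Lai and Robbins, 1985; Burnetas and Katehakis, 1996). For Bernoulli arms with $\mu^*<1$, the denominator is the binary divergence $\mathrm{kl}(\mu_a,\mu^*)$.

### 1.1 Algorithm Classes

We use the model of Gore and Kalyanakrishnan (2026).

**Definition 1 (Bit Budget).** Let $b:\mathbb N\cup\{0\}\to\mathbb N$. An algorithm belongs to $\mathcal L_{\rm Sync}(b)$ if, in every round, each arm shows a real index and an arm with the largest index is pulled. The index of an arm with count $n$ is a fixed function of its label, its $n$ rewards, and at most $b(n)$ fair bits. The bits are independent across arms and rounds.

The same index function is used on all instances. It need not be monotone, symmetric in the labels, or computable.

**Tie-Breaking.** A deterministic tie-breaking rule selects one label from each set of tied labels. It is a *priority rule* if it always selects the first label in some fixed linear order.

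### 1.2 Our Results

**Fewer than $\log_2 n$ bits cannot be optimal.** Suppose $b(n)\le\log_2n-3\log_2\log n+O(1)$. Then every algorithm in $\mathcal L_{\rm Sync}(b)$ exceeds the Lai–Robbins bound by an arbitrarily large factor on some two-armed Bernoulli instance (Theorem 6).

**A constant number of bits cannot give logarithmic regret.** Suppose $b$ is bounded and ties are broken by a priority rule. Then the regret is not $O(\log T)$ on some Bernoulli instance with at most three arms (Theorem 12). For such rules, this refutes the suggestion that one bit suffices.

**$\log_2n$ bits can be optimal.** For every $h(n)\to\infty$, there is an asymptotically optimal algorithm with $b(n)\le\log_2n+h(n)$ for large $n$ (Theorem 13). This reduces the previously known budget exponentially and covers all reward laws on $[0,1]$.

**A Unified View.** An underestimated arm can be rescued only in rounds where the leading arm shows a low index. Over $T$ rounds the leader must offer about $\log T$ such rounds. An inferior arm with $n\asymp\log T$ pulls must decline nearly all of them, yet remain able to accept each one. This calls for a probability of order $1/n$, which costs $\log_2 n$ bits.

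## 2 Related Work

Asymptotic optimality for rewards in $[0,1]$ is attained by DMED and IMED (Honda and Takemura, 2010, 2015), which use global information. Thompson Sampling is local and synchronous. It is asymptotically optimal for Bernoulli rewards (Kaufmann et al., 2012), and a nonparametric version is optimal on $[0,1]$ (Riou and Honda, 2020). Both sample from continuous distributions.

The closest work is that of Gore and Kalyanakrishnan (2026). They rule out polylogarithmic regret for asynchronous local algorithms, which include the zero-bit case. They also show that quantized Thompson Sampling with $\omega(n)$ bits retains logarithmic regret on Bernoulli instances. Their impossibility proof embeds a two-armed run in a three-armed one, and they note that a single fresh bit breaks this embedding. We borrow their idea of comparing runs of the same arms in different instances, and our Lemma 9 is an approximate form of their embedding. We know of no earlier lower bound for a positive bit budget.

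Kim and Tewari (2019) obtain logarithmic regret with one-bit perturbations, but scale them using the horizon. They observe that their rule fails without this scaling. Our lower bounds apply to every local index function.

Our algorithm uses several known ideas. Geometric stages for each arm appear in UCB2 (Auer et al., 2002) and in batched Thompson Sampling (Karbasi et al., 2021). Exploring only with small probability appears in Jin et al. (2023). Comparing an arm's empirical divergence with the logarithm of the leader's count is the principle of IMED. The new point is to carry out this comparison through local indices with only one small probability.

## 3 Lower Bounds on the Bit Budget

### 3.1 Runs on Fixed Reward Tapes

A *pool* is a finite set of Bernoulli arms with distinct labels and distinct means in $(0,1)$. We form instances from two or three arms of a pool, and assume that ties in these instances follow one priority order. Replace each index by the pair (index, priority), ordered lexicographically. Different arms then never show equal values. A *level* is a point $\theta$ of this ordered set.

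Draw the reward sequence of every arm in advance, and call the collection of these tapes $\omega$. Given $\omega$, the index of arm $a$ at count $i$ has a fixed law whose atoms have mass at least $2^{-b(i)}$. The vector of counts, or *configuration*, is a Markov chain with law $\mathbb P_\omega$. A two-armed run is called a *race*.

Let $\operatorname{top}_a(i)$ be the largest possible index of $a$ at count $i$. For a level $\theta$, let $p_a(i)$ be the probability that this index is at most $\theta$, and put $o_a(i)=p_a(i)/(1-p_a(i))$. If $\operatorname{top}_a(i)>\theta$, then
$$1+o_a(i)\le2^{b(i)},\qquad o_a(i)\le2^{b(i)}p_a(i).\tag{1}$$
Put $g(T)=\log T\,(\log\log T)^2$ for $T\ge16$, and $g(T)=g(16)$ otherwise. Constants $C$ may change from line to line. They may depend on the algorithm, the pool and $\omega$, but never on a level or a count.

**Lemma 2 (Fixing the Tapes).** Let $K_0\in\{2,3\}$. Suppose $R_T=O(\log T)$ on all Bernoulli instances with at most $K_0$ arms and distinct means in $(0,1)$. For almost every $\omega$, in every such instance formed from the pool, and for all $T\ge1$ and $k\ge0$,
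$$\mathbb E_\omega N_c(T)\le Cg(T)\quad\text{for suboptimal }c,\tag{2}$$
$$\mathbb P_\omega(N_c(T)\le k)\le Ce^{2dk}\,T^{-3/4}\quad\text{for every }c.\tag{3}$$
Here $d=\mathrm{kl}(\mu_c,\mu^*)$ if $c$ is suboptimal, and $d=1$ otherwise.

*Proof.* The series $\sum_q 2^{-q}q^{-2}\,\mathbb E_\omega N_c(2^{2^q})$ has finite expectation. With monotonicity in $T$, this gives (2).

Bound (3) is trivial for $k>T/4$. For the optimal arm it follows from (2). For suboptimal $c$, choose $\mu'\in(\mu^*,1)$ with $\mathrm{kl}(\mu_c,\mu')<2d$. Let $\Lambda_k$ be the likelihood ratio of $\mu_c$ against $\mu'$ on the first $k$ rewards of $c$. The event $\{N_c(T)\le k\}$ does not depend on later rewards of $c$. For $k\le T/2$, the regret bound on the modified instance therefore gives
$$\mathbb E\big[\Lambda_k^{-1}\,\mathbb P_\omega(N_c(T)\le k)\big]=O(T^{-1}\log T).$$
Multiply by $T^{3/4}(k+1)^{-2}$, and sum over powers of two $T$ and over $k\le T/2$. The sum is finite, so the corresponding random summands are almost surely bounded. The strong law gives $(k+1)^2\Lambda_k=O(e^{2dk})$. Monotonicity in $T$ completes the proof. ∎

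By (3), every arm is almost surely pulled infinitely often. For the rest of Section 3, probabilities of events in a run are conditional on $\omega$ unless stated otherwise.

**Lemma 3 (Holding).** Start from a configuration that is reached with positive probability and in which $a$ has count $n\le m$. With probability at least $\prod_{n\le i<m}(1-p_a(i))$, arm $a$ reaches count $m$ before any arm is pulled at a count where its top is at most $\theta$.

*Proof.* We may assume that the product is positive. Consider a round in which $a$ has count $i$. A forbidden pull requires all other arms to show at most $\theta$, and $a$ to do so too. If the other arms show at most $\theta$ and $a$ does not, then $a$ is pulled. So in every such round, the probability of a forbidden pull is at most $o_a(i)$ times that of pulling $a$. Hence $a$ moves first with probability at least $1-p_a(i)$. ∎

We refer to this as *holding at level $\theta$*.

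Now consider a race between $a$ and $c$ with $\mu_a>\mu_c$. Let $V(n)$ be the count of $c$ when $a$ reaches count $n$. By (2),
$$\mathbb P_\omega(V(n)\ge k)\le Cg(n+k)/k.\tag{4}$$
Call a round *doubly low* if both arms show at most $\theta$. Let $Z$ be the set of counts of $a$ at which a doubly low round occurs. A low index of $a$ either gives $c$ a pull or is matched by a low index of $c$. The next lemma quantifies this.

**Lemma 4 (Transfer).**

(i) The number of doubly low rounds in which $c$ has count $j$ is at most a variable $H_j$ with mean $o_c(j)$ and $\mathbb P_\omega(H_j\ge1)=p_c(j)$.

(ii) Let $I\subseteq\{0,\dots,n-1\}$, and let $L_i\le L$ be positive integers with $\sum_{i\in I}\min(o_a(i),L_i)\ge\sigma$. With probability at least $1-e^{-\sigma/(32L)}$,
$$V(n)+\sum_{i\in I\cap Z}L_i\ge\sigma/8.$$

*Proof.* (i) At count $j$, let $c$ use a separate i.i.d. sequence of draws in the rounds where $a$ shows at most $\theta$. Let $H_j$ be the number of draws in this sequence before the first one above $\theta$. That draw causes $c$ to be pulled.

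(ii) Let $G_i$ be the number of draws before the first one above $\theta$ in the i.i.d. sequence used by $a$ at count $i$. The $G_i$ are independent. If $i\notin Z$, then $c$ is pulled at least $G_i$ times while $a$ has count $i$. So the left side is at least $\sum_{i\in I}\min(G_i,L_i)$. Writing $p=p_a(i)$ and $o=o_a(i)$, for $p<1$ we have
$$\mathbb E_\omega\min(G_i,L_i)=o(1-p^{L_i})\ge\tfrac o2\min\big(1,\tfrac{L_i}{1+o}\big)\ge\tfrac14\min(o,L_i).$$
The final bound is trivial for $p=1$. The multiplicative Chernoff bound finishes the proof. ∎

### 3.2 Asymptotic Optimality Needs $\log_2 n$ Bits

Throughout this subsection, assume that $2^{b(n)}=O(n/\log^3n)$. Assume also that, for some $\rho\ge1$,
$$\limsup_{T\to\infty}\frac{\mathbb EN_c(T)}{\log T}\le\frac\rho{\mathrm{kl}(\mu_c,\mu_a)}\tag{5}$$
on every two-armed Bernoulli instance with $0<\mu_c<\mu_a<1$. We derive a contradiction.

The idea is to pass low indices down a chain of well-separated arms. Each arm must match the low indices of the arm above it while having exponentially fewer pulls. After a few steps there is no room left to do so. Put
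$$m(t)=\exp\big(2^{2^t}\big),\qquad M(t)=m(2t+1).$$

**Lemma 5 (Five Arms).** There is a constant $A=A(\rho)$ with the following property. Let arms $1,\dots,5$ of a pool have decreasing means, with $d_i:=\mathrm{kl}(\mu_{i+1},\mu_i)\ge A$ for $i\le4$. Then there are sets $\mathcal E_t$ of tapes, of probability at least $0.9$ for large $t$, such that for almost every $\omega$ and all large $t$ with $\omega\in\mathcal E_t$, no level $\theta$ satisfies both of the following:

(a) all five arms have tops above $\theta$ at all counts up to $M(t)$;

(b) $\prod_{i<n}(1-p_1(i))\le n^{-1/2}$ for all integers $n\in[m(t),M(t)]$.

*Proof.* Let $\eta=10^{-4}$ and $\Gamma=2\rho/\eta^2$. The positive constants $c_0,c_1,c_2$ below depend only on $\Gamma$, and $A$ is chosen large in terms of them. Write $V_i$ for the function $V$ in the race between arms $i$ and $i+1$.

Call $n$ *$i$-regular* if $\mathbb P_\omega(V_i(n)>\Gamma\log n/d_i)\le\eta$. By (5) and Markov's inequality, the unconditional probability of the event inside is at most $\eta^2$ for large $n$. So a large $n$ fails to be $i$-regular with probability at most $\eta$.

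Put $e_q=\lfloor\exp(2^q)\rfloor$. Call an integer $l$ *good* if $e_{l+1}$ is 2-regular and $e_q$ is 1-regular for at least half of the integers $q\in(2^l,2^{l+1}]$. A large $l$ fails to be good with probability at most $3\eta$. Let $\mathcal E_t$ be the event that $4^t$ is 3-regular and at least half of the $l\in(t,2t]$ are good. Its probability is at least $1-7\eta$.

Fix $\omega$ satisfying Lemma 2. By (3), $\mathbb P_\omega(V_i(n)\le\log n/(4d_i))\le Cn^{-1/4}$. Summing over powers of two, we find $n_0$ such that, in each race, with probability at least $1-\eta$,
$$V_i(n)\ge\log n/(5d_i)\quad\text{for all }n\ge n_0.\tag{6}$$
Now let $t$ be large, let $\omega\in\mathcal E_t$, and suppose that $\theta$ satisfies (a) and (b).

**1. From arm 1 to arm 2.** Let $l\in(t,2t]$ be good, and let $q\in(2^l,2^{l+1}]$ be such that $e_q$ is 1-regular. Put $k_q=\Gamma2^q/d_1$, which is at most $2^q/48$ for large $A$.

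Choose $C_0\ge2$ with $2^{b(i)}\le C_0(i+1)$ for all $i$, and put $L_i=\lceil\log(C_0(i+1))\rceil$. By (1) and (b),
$$\sum_{i<e_q}\min(o_1(i),L_i)\ge\sum_{i<e_q}\log(1+o_1(i))\ge2^q/3.$$
Apply Lemma 4(ii) with $L=2^{q+1}$. Its conclusion holds with probability at least $1-e^{-1/192}>1/200$. With probability at least $1/250$, we also have $V_1(e_q)\le k_q$ and (6).

Under (6), a doubly low round at counts $(i,j)$ has $L_i\le5d_1j+C$. So with probability at least $1/250$,
$$\sum_{j\le k_q}(5d_1j+C)H_j\ge2^q/48.$$
Take expectations. The terms with $d_1j<C$ contribute $O(1)$ by (1), and therefore
$$\sum_{j\le k_q}j\,o_2(j)\ge c_0k_q,\qquad c_0=10^{-5}/\Gamma.\tag{7}$$

**2. Summing over scales.** Let $I_l=[e_{l-3},e_{l+1})$. We have $k_q<e_{l+1}$. By (1), the terms $j<e_{l-3}$ contribute $O(\exp(3\cdot2^l/8))=o(k_q)$ to (7). Discard them, divide by $k_q$, and sum over the at least $2^{l-1}$ admissible values of $q$. Since $\sum_{q:k_q\ge j}j/k_q\le2$, we obtain
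$$\sum_{j\in I_l}o_2(j)\ge c_12^l,\qquad c_1=c_0/8.$$

**3. From arm 2 to arm 3.** Apply Lemma 4(ii) to $I_l$ with $\sigma=c_12^l$ and all $L_i=\lceil\sigma\rceil$. For large $A$ we have $2\Gamma2^l/d_2<\sigma/8$. Using 2-regularity and (6), with probability at least $1/250$ there is a doubly low round in which the count of arm 3 lies in
$$\big[\,2^l/(50d_2),\ 2\Gamma2^l/d_2\,\big].$$
By Lemma 4(i), the sum of $p_3(j)$ over this interval is at least $1/250$. Each $j$ lies in at most $1+\log_2(100\Gamma)$ of these intervals. Summing over good $l$ gives
$$\sum_{j<4^t}p_3(j)\ge c_2t$$
for some $c_2\in(0,1)$.

**4. From arm 3 to arm 4.** Apply Lemma 4(ii) with $L=1$ and $\sigma=c_2t$. For large $A$, 3-regularity gives $V_3(4^t)\le c_2t/16$ with probability at least $1-\eta$. So with probability at least $1/2$, there are at least $c_2t/16$ doubly low rounds while arm 4 has count at most $t$. Thus $\sum_{j\le t}o_4(j)\ge c_2t/32$. By (1) and the assumption on $b$,
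$$\sum_{j\le t}p_4(j)=\Omega(\log^3t).$$

**5. From arm 4 to arm 5.** By Lemma 4(ii) with $L=1$, we have $V_4(t+1)+|Z\cap[0,t]|=\Omega(\log^3t)$ with probability tending to one. On the other hand, (4) gives $V_4(t+1)\le Cg(t)$ with probability at least $3/4$. By (1), the sum $\sum_{j\le Cg(t)}H_j$ has mean $O(g(t)^2)$. So the same quantity is $O(g(t)^2)=o(\log^3t)$ with probability at least $1/2$, a contradiction. ∎

It remains to produce a level satisfying (a) and (b). We compare three groups of arms and show that the lowest top in each group must lie below that of the next, around a cycle.

**Theorem 6.** Let $b(n)\le\log_2n-3\log_2\log n+O(1)$. For every algorithm in $\mathcal L_{\rm Sync}(b)$, with any deterministic tie-breaking rule, and every $\rho<\infty$, there is a two-armed Bernoulli instance with $0<\mu_c<\mu_a<1$ on which
$$\limsup_{T\to\infty}\frac{\mathbb EN_c(T)}{\log T}>\frac\rho{\mathrm{kl}(\mu_c,\mu_a)}.$$

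*Proof.* Suppose that (5) holds. By Ramsey's theorem, there are fifteen labels on which two-way ties follow a priority order. Give them increasing means whose consecutive divergences are at least $A$. This is possible because $\mathrm{kl}(\mu,\mu')\to\infty$ as $\mu'\to1$. Split the arms into consecutive groups $\mathcal G_0,\mathcal G_1,\mathcal G_2$ of five, with $\mathcal G_2$ the best.

Put $t_0=t$, $t_{i+1}=2^{t_i-2}$, $m_i=m(t_i)$ and $M_i=M(t_i)$. As $t\to\infty$,
$$\log g(2M_{i+1})=O(\sqrt{\log m_i})\quad(i=0,1),\qquad M_0=o(\log m_2).\tag{8}$$
For large $t$, with probability at least $0.7$, each group $\mathcal G_i$ satisfies its event $\mathcal E_{t_i}$. With positive probability this happens for infinitely many $t$. Fix such an $\omega$ outside the exceptional null sets, and a large such $t$.

Let $\theta_i$ be the lowest top of an arm of $\mathcal G_i$ at a count up to $M_i$. These three levels are distinct.

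Suppose that $\theta_{i+1}<\theta_i$ for some $i\in\{0,1\}$. Then $\theta=\theta_{i+1}$ satisfies (a) for $\mathcal G_i$. Race the best arm $x$ of $\mathcal G_i$ against the arm $s\in\mathcal G_{i+1}$ that attains $\theta$. By Lemma 3, with probability at least $\prod_{j<n}(1-p_x(j))$, arm $x$ reaches count $n$ while $s$ has count at most $M_{i+1}$. Since $x$ is suboptimal, (2) and (8) give
$$\prod_{j<n}(1-p_x(j))\le Cg(2M_{i+1})/n\le n^{-1/2}\qquad(m_i\le n\le M_i).$$
This contradicts Lemma 5. Hence $\theta_0<\theta_1<\theta_2$.

Now $\theta=\theta_0$ satisfies (a) for $\mathcal G_2$. Race the best arm $x$ of $\mathcal G_2$ against the arm $s\in\mathcal G_0$ that attains $\theta_0$. Lemma 3, (3) and (8) give
$$\prod_{j<n}(1-p_x(j))\le\mathbb P_\omega(N_s(n)\le M_0)\le Ce^{CM_0}n^{-3/4}\le n^{-1/2}\qquad(n\ge m_2).$$
This again contradicts Lemma 5. ∎

### 3.3 Logarithmic Regret Needs Unboundedly Many Bits

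We now allow arbitrary constants in the regret bound and use a third arm instead. Throughout this subsection, assume that $b$ is a constant, that ties follow a priority rule, and that $R_T=O(\log T)$ on all Bernoulli instances with at most three arms. Fix a pool of 48 arms and tapes satisfying Lemma 2. Put $\beta=2^{-b}$ and
$$u_a(m)=\min_{i\le m}\operatorname{top}_a(i),\qquad n_a(\theta)=\min\{i:\operatorname{top}_a(i)\le\theta\},\qquad D_a(m,\theta)=\#\{i\le m:p_a(i)>0\},$$
where $\min\emptyset=\infty$.

The plan is to trap the best arm at a very low top while two worse arms race. The best arm can then be pulled only in doubly low rounds, and these are rare.

**Lemma 7 (Few Low Counts).** If $\mu_a>\mu_c$ and $n_c(\theta)>Cg(m)$, then $D_a(m,\theta)\le Cg(m)$. If in addition $\mu_c>\mu_{c'}$ and $n_{c'}(\theta)>Cg(m)$, then $\operatorname{top}_a(i)\le\theta$ for at most $Cg(g(m))$ counts $i\le m$.

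*Proof.* By (4), there is $k=O(g(m))$ such that $V(m+1)\le k$ with probability at least $3/4$. Also $\sum_{j\le k}H_j\le4D_c(k,\theta)/\beta$ with probability at least $3/4$. So with probability at least $1/2$,
$$V(m+1)\le k,\qquad |Z\cap[0,m]|\le4D_c(k,\theta)/\beta.$$
Since $D_c(k,\theta)\le k+1$, Lemma 4(ii) with $L=1$ and $\sigma=\beta D_a(m,\theta)$ gives the first claim. Every count of $a$ with top at most $\theta$ lies in $Z$. Applying the first claim to $D_c(k,\theta)$ gives the second. ∎

For $\mu_a>\mu_c$, define the *weight* $w_{ac}(n,k)$ as the probability that, in their race from $(0,0)$, arm $c$ reaches count $k$ while $a$ has count at most $n$. It is nondecreasing in $n$ and nonincreasing in $k$.

**Lemma 8 (Weights).** Write $w=w_{ac}$.

(a) If $w(n,k)>0$, the race from $(n,k)$ visits $[0,n']\times[k',\infty)$ with probability at most $w(n',k')/w(n,k)$.

(b) $w(n,k)\le Cg(n+k)/k$.

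(c) If $n\ge n_a(\theta)$ and $k\le n_c(\theta)$, then $w(n,k)\ge\beta^{D_c(k,\theta)}$.

*Proof.* Draw the winner at every configuration in advance. Paths that meet then merge, so races are *monotone*: starting $a$ at a smaller count can only reduce its count when $c$ reaches $k'$. For $k'>k$, part (a) follows from the Markov property at the time $c$ reaches $k$. For $k'\le k$ it is trivial. Part (b) follows from (2), and part (c) from Lemma 3. ∎

**Lemma 9 (Approximate Embedding).** Suppose that, with probability at least $\pi$, a race between $a$ and $c$ from a given configuration follows a path in some prefix-free family of finite paths. Suppose that every step of these paths starts with both tops above $\theta$ and with the count of $c$ at most $\kappa$. Add a third arm whose current top is at most $\theta$. Then, with probability at least
$$\tfrac\pi2\exp\big(-CD_c(\kappa,\theta)/\pi\big),$$
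the run follows a path in the family without pulling the third arm.

*Proof.* Call a step *risky* if both $a$ and $c$ can show at most $\theta$. The third arm has no effect on other steps.

At a risky step with both tops above $\theta$, any move possible in the race has probability at least $\beta^2$ in the three-armed run. Indeed, it suffices that the mover shows its top and its rival shows its least value. In the race, $c$ moves at such a step with probability at least $\beta^2$.

So the expected number of these steps with the count of $c$ at most $\kappa$ is at most $D_c(\kappa,\theta)/\beta^2$. With probability at least $\pi/2$, the race follows a path in the family with at most $2D_c(\kappa,\theta)/(\pi\beta^2)$ risky steps. Adding the third arm multiplies the probability of each risky step by at least $\beta^2$. ∎

For large $m$, put
$$\lambda(m)=\log\log m,\qquad Q(m)=\big\lceil m^{\lambda(m)^3}\big\rceil,\qquad F(m)=\big\lceil\exp\exp(\lambda(m)^3)\big\rceil.$$
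Superscripts in parentheses denote iterates. For any fixed $C$ and large $m$, we have $e^{Cg(m)}\le Q(m)$ and $\lambda(Q(m))\le\lambda(m)+4\log\lambda(m)$.

**Lemma 10 (A Common Level).** For arbitrarily large $M$, there are a level $\theta_0$ and six arms with $\exp(\lambda(M)^{10})\le n_a(\theta_0)\le M$.

*Proof.* We first claim that if $m$ is large and $n_s(\theta)\le m$ for some arm $s$, then at most two arms have $n_a(\theta)>T:=\lceil\exp^{(3)}(m)\rceil$.

Suppose three arms do, and let $x$ and $y$ be the best and second best of them. Consider the run on $\{x,y,s\}$. By (3), with probability at least $1/2$, arm $s$ reaches $n_s(\theta)$ within $t=\lceil e^{Cm}\rceil$ rounds. Every move of $x$ or $y$ so far is possible in their race, so their configuration has weight at least $\beta^{2t}$.

By Lemma 8, with probability at least $1/2$ their race takes $x$ to $T$ before $y$ reaches $\kappa=\lceil C\beta^{-2t}g(2T)\rceil<T$. Lemma 7, using the third of the three arms, gives $D_y(\kappa,\theta)\le Cg(\kappa)=e^{O(m)}$. Lemma 9 now yields $\mathbb P_\omega(N_s(T)\le m)\ge\exp(-e^{O(m)})$. This contradicts (3) and proves the claim.

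It follows that there is no lowest top among all arms and counts, since at that level all arms but one would have $n_a(\theta)=\infty$. So we can choose $\theta_0$ with $m=\min_an_a(\theta_0)$ finite and arbitrarily large. At least 46 arms then have $n_a(\theta_0)\in[m,\exp^{(4)}(m)]$.

Let $a_0=0$, $a_1=1/2$ and $a_{i+2}=e^{a_i}$. The interval above meets at most nine cells $[a_i,a_{i+1})$, so one cell contains six of the values. The differences $a_{i+1}-a_i$ tend to infinity, and hence so do the ratios. Therefore $a_i\ge\exp(a_{i-3}^{10})$ for large $i$. Take $M=\lfloor a_{i+1}\rfloor$. ∎

Fix such $M$, $\theta_0$ and six arms, with $M$ large. Call the best four of them the *upper* arms. Lemma 7 applies to each upper arm $a$ whenever $\theta\le\theta_0$ and $M\le m\le F^{(2)}(M)$. In this range, for any fixed $C$,
$$e^{-CD_a(m,\theta)}\ge1/Q(m).\tag{9}$$
We use (9) whenever we apply Lemma 3, 8(c) or 9 below. The next lemma shows that a better arm soon reaches lower tops than a worse arm has reached.

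**Lemma 11.** Let $x,y,z$ be upper arms with $\mu_x>\mu_y>\mu_z$, and let $M\le m\le F(M)$. Then $u_y(F(m))<u_z(m)$.

*Proof.* Suppose that $u_y(F(m))>u_z(m)$. Put $\lambda=\lambda(m)$, $q_1=Q^{(2)}(m)$ and $q_{i+1}=Q^{(5)}(q_i)$.

Let $\zeta_1=n_z(\theta_0)<\zeta_2<\dots<\zeta_J$ be the counts in $[\zeta_1,q_1)$ at which the top of $z$ is lower than ever before. Let $\theta_j=\operatorname{top}_z(\zeta_j)$ for $1\le j\le J$, and put $\zeta_{J+1}=q_1$. Lemma 7 gives $J=O(\lambda\log^2\lambda)$. Since $J^2\log\lambda=o(\lambda^3)$, we have $q_i<F(m)$ for all $i\le(J+1)^2$.

Consider the run on $\{x,y,z\}$. For $q\ge q_1$, put $T_q=\lceil e^{q^2}\rceil$. By (3) and (2),
$$\mathbb P_\omega(N_z(T_q)\le q_1)\le e^{-q},\qquad \mathbb P_\omega(y\text{ reaches }k\text{ while }z\text{ has count}\le q_1)\le e^{-q}+q^3/k.\tag{10}$$

**1. Leading $z$ through its records.** Let $S(j,q)$ be the statement that, with probability at least $1/q$, the run visits a configuration $(n,k,\zeta_j)$ with
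$$n\le n_x(\theta_j),\qquad k\le\min(n_y(\theta_j),q),\qquad w_{xy}(n,k)\ge1/q.$$
Let $S'(j,q)$ require in addition that $n=n_x(\theta_j)$ or $k=n_y(\theta_j)$.

Holding at level $\theta_0$, once for each arm, brings every arm to $n_a(\theta_0)$. With Lemma 8(c), this proves $S(1,q_1)$. We next prove two implications, which are used only for $q\ge q_1$ with resulting parameter at most $q_{J+1}$.

*$S(j,q)$ implies $S'(j,Q^{(2)}(q))$.* From $(n,k)$, run the race of $x$ and $y$ until $x$ has count at least $\min(n_x(\theta_j),T_q)$ or $y$ has count $n_y(\theta_j)$. By Lemma 8(a,b), arm $y$ reaches $q^4$ during this race with probability at most $1/4$. For each $k'\le q^4$, Lemma 8(a) bounds by $q^{-5}$ the probability of visiting a configuration $(n',k')$ of weight less than $q^{-6}$.

So with probability at least $1/2$, the race ends with $y$ below $q^4$ and with weight at least $q^{-6}$. By Lemma 9 at level $\theta_j$, the three-armed run does the same without pulling $z$ with probability at least $1/Q(q)$. The outcome in which $x$ has reached $T_q$ has total probability at most $e^{-q}$ by (10). Removing it proves the implication.

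*$S'(j,q)$ implies $S(j+1,Q^{(3)}(q))$ for $j<J$.* Let $\varphi$ be the larger of $\operatorname{top}_x(n_x(\theta_j))$ and $\operatorname{top}_y(n_y(\theta_j))$, omitting a term whose count is infinite. Then $\varphi<\theta_j$, whereas the tops of $z$ on $[\zeta_j,\zeta_{j+1})$ are at least $\theta_j$.

Holding at level $\varphi$ brings $z$ to $\zeta_{j+1}$ without either other arm passing its count $n_a(\theta_j)$. The total probability is at least $1/(qQ(q))$. By (10), requiring $y$ to stay below $q^5Q(q)$ removes at most half of it. If $y$ started at $n_y(\theta_j)$, it has not moved, so the weight has not decreased. Otherwise $x$ is still at $n_x(\theta_j)$, and Lemma 8(c) gives weight at least $1/Q^{(3)}(q)$.

By induction, $S'(j,q_{J+1})$ holds for every $j\le J$.

**2. Finding a stretch on which $z$ is slow.** For $J<i\le J^2+J+1$, we have $u_z(m)<u_y(q_i)\le\theta_0$. Hence $n_z(u_y(q_i))$ is one of the counts $\zeta_j\le m$. It is nondecreasing in $i$, so it equals some $\zeta_{j_0}$ for $J+1$ consecutive values $i_0,\dots,i_0+J$. In particular,
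$$u_y(q_{i_0+J})>\theta_{j_0}.\tag{11}$$
By Lemma 8(c), $w_{yz}(q_{i_0},\zeta_{j_0})\ge1/Q(m)$. In the race of $y$ and $z$ from this configuration, the probability that $z$ reaches $q_1$ while $y$ has count at most $F(m)$ is at most $CQ(m)g(2F(m))/q_1<1/2$.

Consequently there is $l\in[0,J-j_0]$ with the following property, where $i=i_0+l$ and $j=j_0+l$:

> With probability at least $1/(2J)$, the race from $(q_i,\zeta_j)$ takes $y$ to $q_{i+1}$ before $z$ reaches $\zeta_{j+1}$.

Otherwise, by monotonicity and a union bound, with probability greater than $1/2$ arm $z$ would reach each $\zeta_{j+1}$, including $q_1$, before $y$ reaches the corresponding $q_{i+1}$.

**3. Trapping $x$.** Take these $i$ and $j$, and apply $S'(j,q_i)$. By (11), $n_y(\theta_j)>q_{i+1}$. So it is $x$ that stands at $n_x(\theta_j)$, with some top $\varphi<\theta_j$.

Holding at level $\theta_j$ brings $y$ to $q_i$ without moving $x$ or $z$, with probability at least $1/Q(q_i)$. Apply Lemma 9 at level $\varphi$ to the race of Step 2, with $x$ as the third arm. The resulting probability is at least $(4J)^{-1}e^{-CJg(q_1)}\ge1/Q^{(2)}(q_1)$.

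Altogether, with probability at least $1/Q^{(3)}(q_i)$, arm $y$ reaches $Q^{(5)}(q_i)$ while $z$ has count at most $q_1$. This contradicts (10) with $q=q_i$. ∎

**Theorem 12.** Let $b$ be bounded. For every algorithm in $\mathcal L_{\rm Sync}(b)$ with a priority tie-breaking rule, there is a Bernoulli instance with at most three arms on which $R_T$ is not $O(\log T)$.

*Proof.* Suppose otherwise, and let $x',x,y,z$ be the upper arms in decreasing order of mean. Apply Lemma 11 with $m=F(M)$ to $(x',x,y)$ and to $(x',x,z)$. This gives
$$\varphi:=u_x(F^{(2)}(M))<\min\{u_y(F(M)),\,u_z(F(M))\}\le\theta_0.$$
Run the algorithm on $\{x,y,z\}$, and put $T=3F^{(2)}(M)$. Then $g(T)=o(\exp(\lambda(M)^{10}))$. By (2), with probability at least $1/2$, arm $x$ reaches $n_x(\varphi)$ before $y$ reaches $n_y(\theta_0)$ or $z$ reaches $n_z(\theta_0)$.

Holding at level $\theta_0$ then brings $y$ and $z$ to these counts without moving $x$, with probability at least $1/Q(M)$. Their configuration has weight at least $1/Q(M)$. By Lemma 8, with probability at least $1/2$ their race takes $y$ to $F(M)$ before $z$ reaches $Q^{(2)}(M)$.

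By Lemma 9 at level $\varphi$, the three-armed run does the same without pulling $x$ with probability at least $1/Q^{(3)}(M)$. Hence
$$\mathbb E_\omega N_y(T)\ge F(M)/Q^{(4)}(M)\ge M.$$
Since $g(T)=o(M)$, this contradicts (2). ∎

## 4 An Asymptotically Optimal Algorithm with $\log_2 n$ Bits

An inferior arm should wait until the leader's count exceeds the likelihood ratio against that arm having the leader's mean. The arm knows neither that count nor that mean. We therefore let it pass through one *gate* for each candidate mean, arranged so that only the gate matching the leader's estimate can hold it.

**Parameters.** Given $h(n)\to\infty$, choose a nondecreasing integer function $r\ge1$ tending to infinity, with $2r(n)+1\le h(n)$ for large $n$ and
$$r(n)\le r(m)+1\quad\text{whenever }n\le e^{m^2}.\tag{12}$$
It suffices to let $r$ increase by one at sufficiently sparse points. Put $\delta(n)=2^{-r(n)}$, so that $1/\delta(n)\le\log n$ for large $n$.

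Let $G_s$ be the set of multiples of $\delta(s)/2$ in $[0,1)$. For an arm with rewards $X_1,X_2,\dots$ and for $v\in[0,1)$, put
$$W_s(v)=\left\lceil\max_{\alpha\in G_s}\prod_{i\le s}\Big(1-\alpha+\alpha\frac{1-X_i}{1-v}\Big)\right\rceil,\qquad \pi(s)=2^{-\lceil\log_2s\rceil-2r(s)}.$$
Note that $W_s(v)$ is nondecreasing in $v$.

**Stages and estimates.** Starting at a large constant $s_1$, each arm divides its counts into stages. The stage starting at $s$ has length $\lfloor\delta(s)s\rfloor$.

During a stage the arm keeps a fixed *estimate* $u$. Let $\hat\mu_s$ be its empirical mean at the start of the stage. In the first stage, and whenever $|u-\hat\mu_s|>2\delta(s)$, it resets $u$ to the largest multiple of $\delta(s)$ in $[0,1)$ not exceeding $\hat\mu_s$. Otherwise it keeps the previous estimate.

**The index.** Indices are triples in lexicographic order. Only countably many triples occur, so they embed in $\mathbb R$ with their order preserved. The counts of stage $s$ are used in the following order.

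| Type of count | Number of counts | Index |
|---|---|---|
| Gate $v$ | one for each $v\in G_s$ with $v\ge u$, in increasing order | *high* value $(1,-v,-W_s(v))$ with probability $\pi(s)$; otherwise *low* value $(0,v,\mathbf 1\{v=u\})$ |
| Call | $\lceil\log^4s\rceil$ | $(1,-u,-s-\tfrac12)$ |
| Run | all remaining counts | $(2,0,0)$ |

Counts below $s_1$ are runs. We take $s_1$ large enough that the gates and calls fit into every stage. Two facts follow from the table.

- **(I)** The high value of gate $v$ in stage $s$ beats a call from a stage $s'$ with estimate $u'$ exactly when $v<u'$, or when $v=u'$ and $W_s(v)\le s'$. The two never tie.
- **(II)** An arm with estimate $u$ always shows more than $(0,u,0)$.

**Theorem 13.** This algorithm uses at most $\log_2n+h(n)$ bits at every large count $n$. It is asymptotically optimal for all $K$, all reward laws on $[0,1]$, and every tie-breaking rule.

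*Proof.* The bit bound follows from the definition of $\pi(s)$.

Fix an instance with a suboptimal arm, and fix an optimal arm $x$. For each suboptimal $a$, fix $0<\kappa_a<\mathcal K(\nu_a,\mu^*)$. It suffices to show that $\limsup_T\mathbb EN_a(T)/\log T\le1/\kappa_a$. In this proof, constants do not depend on the tapes or on $T$.

**1. Preliminaries.** Honda and Takemura (2010) show that, for $\nu$ on $[0,1]$ and $\mu<1$,
$$\mathcal K(\nu,\mu)=\max_{0\le\alpha\le1}\mathbb E_\nu\log\Big(1-\alpha+\alpha\frac{1-X}{1-\mu}\Big).$$
By concavity and continuity, we can choose $\varepsilon>0$ and dyadic $\alpha_a\in[0,1)$ such that, with $v_0=\mu^*-\varepsilon$, every suboptimal $a$ satisfies
$$\mu_a+\varepsilon<v_0,\qquad\mathbb E_{\nu_a}\log\Big(1-\alpha_a+\alpha_a\frac{1-X}{1-v_0}\Big)>\kappa_a.$$
If $\mu^*=1$, the same holds with $\alpha_a=1/2$ and $\varepsilon$ small.

Let $\tau$ be the least integer, no smaller than a suitable large constant, such that for all $s\ge\tau$:

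- every arm $c$ has $|\hat\mu_s-\mu_c|\le\delta(s)/2$;
- every suboptimal arm $a$ has $W_s(v_0)>e^{\kappa_as}$.

Hoeffding's inequality gives $\mathbb P(\tau>n)\le C\exp(-n^{3/4})$. So $e^{\sqrt\tau}$ has moments of all orders.

Call a stage *mature* if $s\ge\tau$. In mature stages, optimal arms have estimates above $v_0$ and suboptimal arms have estimates below $v_0$. An arm resets at most once among its mature stages with a given value of $r$. Indeed, a reset puts $u$ within $\delta$ of the empirical mean, which then moves by at most $\delta$.

The stages starting below $n$ contain at most $C\log n/\delta(n)^2$ gates and $C\log^6n$ calls. In particular, there are at most $C\sqrt\tau$ immature stages, gates and calls in total.

Let $W^*=\sup_sW_s(v_0)$ for the arm $x$. Each factor in its product has the form $1+\xi$, with $\mathbb E\xi\le-\alpha\varepsilon$ and $|\xi|\le\alpha/\varepsilon$. For $\gamma=\varepsilon^3/2$,
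$$\mathbb E(1+\xi)^{1+\gamma}\le\mathbb E\big[(1+\xi)(1+\gamma\xi)\big]\le1-\alpha\varepsilon/2.$$
Every nonzero $\alpha\in G_s$ is at least $\delta(s)/2$. Hence
$$\mathbb E(W^*)^{1+\gamma}\le C+C\sum_s\delta(s)^{-1}e^{-\varepsilon\delta(s)s/4}<\infty.$$
So $B:=W^*+e^{\sqrt\tau}$ has a finite moment of order $1+\gamma$.

**2. Classifying stages.** Fix a large $T$ and condition on the tapes. Put $\delta_T=2\delta(T)$. Call a stage of a suboptimal arm $a$ *large* if $s\ge S_a:=B+\log T/\kappa_a$. Such a stage is mature. By (12), it has $\delta(s)\le\delta_T$, and $G_s$ contains every estimate held by any arm up to time $T$.

Call a round *exposed* if no arm is at a run and no optimal arm is at a call of a mature stage. This is determined before the indices are drawn. We claim that every large stage of $a$ completed by time $T$ has one of these properties:

- **(A)** $a$ shows a high value in an exposed round;
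- **(B)** $a$ leaves its first gate showing the low value;
- **(C)** some arm sets or resets its estimate during the stage.

Suppose none holds. Then $a$ leaves its first gate with the high value in a round that is not exposed. No arm is at a run in that round, so some optimal arm is in a mature stage. The largest estimate $U$ among all arms therefore exceeds $v_0$, and hence exceeds the estimate of $a$. It is constant during the stage, and $a$ must pass gate $U$.

By (II), arm $a$ cannot leave this gate with the low value. So it leaves with the high value, again in a round that is not exposed. It therefore beats a call whose estimate is at most $U$. By (I), $W_s(U)\le T$. But $W_s(U)\ge W_s(v_0)>e^{\kappa_as}\ge T$. This proves the claim.

**3. Stages of type (A).** Let $\Xi$ be the number of exposed rounds up to $T$. In each of them, the pulled arm leaves a gate, an immature call, or a call of a suboptimal arm. Thus
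$$\Xi\le C\Big(\frac{\log T}{\delta_T^2}+\sqrt\tau+\sum_{c\text{ suboptimal}}\log^6(N_c(T)+2)\Big).\tag{13}$$
In a large stage, the probability of showing a high value times the length of the stage is at most $\pi(s)\delta(s)s\le\delta_T^3$. So large stages of type (A) have conditional expected total length at most $\delta_T^3\,\mathbb E_\omega\Xi$.

**4. Stages of type (B).** Suppose $a$ leaves the first gate of a large stage $s$ showing $(0,u,1)$. Then $x$ is at a gate $v\le u<v_0$, so its stage $s'$ is immature. For $x$ we have $W_{s'}(v)\le W^*\le s$. By (I), its high value beats all the calls of this stage of $a$.

At such a call, $a$ can be pulled only if no third arm exceeds the call and $x$ shows its low value. If no third arm exceeds the call and $x$ shows its high value, then $x$ is pulled. So $a$ passes all its calls before $x$ is pulled with probability at most
$$(1-\pi(\tau))^{\log^4s}\le s^{-3}.$$
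Here we used $\pi(\tau)\ge\tau^{-5/4}$ and $\log s\ge\sqrt\tau$.

The stages in which this happens have conditional expected total length at most $\sum_ss^{-2}$. In every other completed large stage of type (B), arm $x$ leaves an immature gate. There are at most $C\sqrt\tau$ of those.

**5. Conclusion.** Let $\Phi_a$ be the total length of the stages whose lengths were bounded in Steps 3 and 4. Then $\mathbb E_\omega\Phi_a\le\delta_T^3\,\mathbb E_\omega\Xi+C$.

The remaining large stages begun by time $T$ number at most $C\sqrt\tau+Kr(T)$. This includes those of type (C) and a possible unfinished stage. Each multiplies the count of $a$ by at most $1+\delta_T$. The first large stage starts at a count of at most $(1+\delta_T)S_a$. Therefore
$$N_a(T)\le Y_T(S_a+\Phi_a),\qquad Y_T:=(1+\delta_T)^{C\sqrt\tau+Kr(T)}.\tag{14}$$
Since $r(T)\delta_T\to0$, we have $Y_T\to1$ almost surely and $Y_T\le e^{C\sqrt\tau}$.

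Using $N_c(T)\le T$ in (13), bound (14) first gives $\mathbb E_\omega N_c(T)\le CY_T(B+\log^6T)$ for every suboptimal $c$. Since $\log^6(N+2)\le C(N+1)^{1/12}$, Jensen's inequality then gives
$$\mathbb E_\omega\log^6(N_c(T)+2)\le CY_T\big(B+\sqrt{\log T}\big).$$
Substituting this into (13) and (14),
$$\mathbb E_\omega N_a(T)\le Y_T\frac{\log T}{\kappa_a}+CY_T^2\big(B+\delta_T\log T+\sqrt{\log T}\big).$$
Dominated convergence gives $\mathbb EY_T\to1$, and Hölder's inequality gives $\sup_T\mathbb E[Y_T^2B]<\infty$. Hence $\mathbb EN_a(T)\le(1+o(1))\log T/\kappa_a$. ∎

## 5 Limitations and Future Work

Theorems 6 and 13 locate the budget for asymptotic optimality within an additive $O(\log\log n)$. If only $O(\log T)$ regret with unrestricted instance-dependent constants is required, we prove that the budget must be unbounded, but we do not determine its minimal growth rate.

Theorem 12 assumes a priority rule, whereas the other two theorems allow any deterministic tie-breaking. It also uses three-armed instances, so it says nothing about algorithms intended for two arms only.

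All results are asymptotic. The instances in Theorem 6 have means very close to one, and the algorithm of Section 4 is not tuned for moderate horizons. It would be useful to know whether the same budget allows good finite-time guarantees.

## 6 Concluding Remarks

Synchrony allows local indices to be optimal, but only together with a growing supply of randomness. An arm with $n$ pulls must be able to produce events of probability roughly $1/n$. One such probability is also enough: an index taking at most two values at each history attains the optimal regret constant for all bounded rewards.
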